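\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cP{{\mathcal P}}
\def\cE{{\mathcal E}}
\def\eps{\varepsilon}

\begin{document}

\title{Lower bounds and an Edgeworth expansion for kernel entropy estimation of long memory linear processes with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a linear process with density $f$, coefficients $a_i\sim c_0i^{-\beta}$ and innovations with power tails of index $\alpha\in(0,2)$, where $\gamma=\alpha\beta\in(1,2)$. Let $T_n$ be the kernel estimator of $\int f^2$. Suppose that the innovations are suitably centered and have a polynomially decaying characteristic function, and that the bandwidth is $n^{-\kappa}$ with $1/6<\kappa<1/3$. For $\gamma\le(1+\sqrt5)/2$, we show that the Kolmogorov error of the stable approximation to $T_n-\E T_n$ is never $o(n^{-(\gamma-1)^2/\gamma})$. Under second order conditions, which hold for symmetric stable innovations and $a_i=c_0i^{-\beta}$, we prove an Edgeworth expansion. It shows that the lower bound is attained. It also shows that, for $\gamma<(1+\sqrt5)/2$, removing the bias due to dependence makes the approximation worse by a power of $n$. This bias has exact order $n^{1-\gamma}$. For symmetric stable innovations with unknown coefficients and location, no estimator has a maximal bias of smaller order.
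\end{abstract}

\section{Introduction}

Let $\{\eps_j\}$ be i.i.d.\ random variables with tail index $\alpha\in(0,2)$, and consider
\[
X_t=\sum_{i=0}^\infty a_i\eps_{t-i},\qquad a_0=1,\quad a_i\sim c_0i^{-\beta},\quad c_0>0,
\]
in the long memory region $\gamma:=\alpha\beta\in(1,2)$. If $f$ is the density of $X_t$, the quadratic R\'enyi entropy is $-\ln\theta$, where $\theta=\int_\R f^2(x)\,dx$. The kernel estimator of $\theta$ is
\[
T_n=\frac{2}{n(n-1)h_n}\sum_{1\le j<i\le n}K\Big(\frac{X_i-X_j}{h_n}\Big).
\]
We always take $h_n\to0$ and $K$ continuous and symmetric, with $\int K=1$, $\int u^2|K(u)|\,du<\infty$ and $\widehat K\in L^1$.

This estimator was studied for independent data in \cite{GN} and for short memory linear processes in \cite{SSX}. In \cite{LX}, Liu and Xu treated the present model. They bounded the bias by $c(n^{1-\gamma+\eta}+h_n^2)$ for every small $\eta>0$. For $\beta>1$ and $\alpha\neq1$, they deduced from the theorems of Surgailis \cite{S} and Honda \cite{Ho} that $n^{1-1/\gamma}(T_n-\E T_n)$ has a $\gamma$-stable limit. Their limit for $\beta<1$ contains the factor $\int f\,df=0$. In that range the non-degenerate limit of the linear part of $T_n$ is again $\gamma$-stable, by Theorem 1.3 of Liu, Xiong and Xu \cite{LXX}.

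These papers give no rate for the stable approximation. Rates of normal approximation for functionals of moving averages are given in \cite{CH} for finite variance and in \cite{BPT} for $\alpha\beta>2$. Expansions around a stable law are classical for independent summands \cite{CW}. We know of no earlier rate or expansion for $T_n$ when $1<\alpha\beta<2$.

In this paper we ask how far the two conclusions of \cite{LX} can be improved. We find the exact asymptotics of the bias due to dependence. For stable innovations with unknown coefficients and location, we show that no estimator has a maximal bias of smaller order. We then give a lower bound for the error of the stable approximation when $\gamma\le(1+\sqrt5)/2$. Under second order conditions, and for all $\gamma\in(1,2)$, we expand the distribution function of $T_n$. Three corrections to the stable law compete: a shift caused by the bias, a second derivative, and a fractional derivative of order $\alpha/2$. The last one is produced by large innovations that occur before the sample begins.

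We use the Fourier and projection method of \cite{SSX,LX}, and the reduction to a sum of independent variables from \cite{S,LXX}. Expanding a characteristic function around such a sum is standard for $U$-statistics of independent data \cite{BGZ}. Our bias term is analogous to the long memory term that Hall and Hart \cite{HH} found in the integrated squared error of density estimators. Two further ingredients are needed here: the effect of one large innovation on the whole quadratic statistic, and a bound on the characteristic function at large arguments (Lemma \ref{large}).

We write $\iota=\sqrt{-1}$ and $\widehat g(u)=\int e^{\iota ux}g(x)\,dx$. The characteristic functions of $X_1$ and $\eps=\eps_1$ are $\phi$ and $\phi_\eps$. Positive constants that do not depend on $n$ are denoted by $c$. Section 2 states the results, Section 3 applies them to stable innovations, and Section 4 contains the proofs.

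\section{Main Results}

We use the following assumptions.
\begin{enumerate}
\item[({\bf A1})] $|\phi_\eps(\lambda)|\le c(1+|\lambda|)^{-d_0}$ for some $d_0>0$.
\item[({\bf A2})] $x^\alpha\P(|\eps|>x)\to c_*\in(0,\infty)$ as $x\to\infty$, and $|1-\phi_\eps(\lambda)|\le c|\lambda|^\alpha$.
\item[({\bf A3})] $h_n\asymp n^{-\kappa}$ for some $\kappa\in(1/6,1/3)$.
\item[({\bf A4})] $\P(|\eps|>x)=c_*x^{-\alpha}(1+O(x^{-1/\beta}))$, $a_i=c_0i^{-\beta}(1+O(1/i))$, and $f'\in L^1$.
\end{enumerate}
The second half of (A2) follows from the first if $\alpha<1$, if $\alpha>1$ and $\E\eps=0$, or if $\eps$ is symmetric. By (A1), $\phi$ decays faster than any power. For independent observations with density $f$, the mean of $T_n$ would be
\[
\theta_n=\frac1{2\pi}\int\widehat K(\lambda h_n)|\phi(\lambda)|^2d\lambda=\theta+O(h_n^2).
\]
Put $c_\alpha=c_*\alpha\int_0^\infty(1-\cos x)x^{-1-\alpha}dx$, $J(z)=z^{-\gamma}+(1+z)^{-\gamma}-(z^{-\beta}-(1+z)^{-\beta})^\alpha$ and
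\[
B=\frac{c_\alpha c_0^\alpha}{\pi(2-\gamma)(3-\gamma)}\int_0^\infty J(z)\,dz\int_\R|\lambda|^\alpha|\phi(\lambda)|^2d\lambda\in(0,\infty).
\]

\begin{theorem}\label{bias}
\begin{enumerate}
\item[(1)] Under (A1) and (A2), $\E T_n-\theta_n\sim Bn^{1-\gamma}$.
\item[(2)] Let $\phi_\eps(\lambda)=e^{-|\lambda|^\alpha}$ and $e_0\in(0,1)$. Let $\mathcal C$ be the set of sequences $a$ with $a_0=1$, $\sup_{i\ge1}|i^\beta a_i-1|\le e_0$ and $i^\beta a_i\to1$. Then
\[
\inf_{\widehat\theta}\ \sup_{a\in\mathcal C,\ y\in\R}\big|\E_a\widehat\theta(X_1+y,\dots,X_n+y)-\theta(a)\big|\asymp n^{1-\gamma},
\]
where the infimum is over all estimators for which these expectations exist. The order is attained by $T_n$ when $h_n^2\le n^{1-\gamma}$.
\end{enumerate}
\end{theorem}

To describe the distribution of $T_n$, let
\[
w(y)=\frac1{2\pi}\int(1-\cos\lambda y)|\phi(\lambda)|^2d\lambda,\qquad c_f=2\int_0^\infty w(c_0z^{-\beta})\,dz .
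\]
Let $Z$ be the $\gamma$-stable variable with
\[
\E e^{\iota uZ}=e^{\Phi(u)},\qquad \Phi(u)=-c_*c_f^\gamma\,\Gamma(1-\gamma)(\iota u)^\gamma,
\]
and let $F$ be its distribution function. Put
\[
\delta_n=n^{1/\gamma-1},\quad\rho_n=n^{1-2/\gamma},\quad\omega=\gamma-\frac\alpha2,\quad
H(x)=\frac\alpha2\int_0^\infty\frac{F(x+y)-F(x)}{y^{1+\alpha/2}}\,dy .
\]
Let $\sigma(z)$ be the standard deviation of $(z+\mathsf U)^{-\beta}$, where $\mathsf U$ is uniform on $(0,1)$. If $\omega<1$, set
\[
D=c_*c_0^\alpha\|f'\|_{L^2}^\alpha\int_0^\infty\sigma(z)^\alpha dz\in(0,\infty),
\]
and otherwise set $D=0$. If $\gamma>3/2$, let $V=\tau^2+V_0$, with $\tau^2$ and $V_0$ given in \eqref{tau} and \eqref{V0}. Otherwise set $V=0$.

\begin{theorem}\label{edge}
Under (A1)--(A4), for every $\eta>0$ and uniformly in $x\in\R$,
\[
\P\Big(\frac{T_n-\theta_n}{\delta_n}\le x\Big)=F(x)+\frac V2\rho_nF''(x)+D\delta_n^\omega H(x)+o(\rho_n+\delta_n^\omega)+O(n^\eta\delta_n).
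\]
\end{theorem}

Let $d_K$ be the Kolmogorov distance. We compare the centering of \cite{LX}, the centering at $\theta_n$, and the best affine normalization:
\[
\Delta_n=d_K\Big(\frac{T_n-\E T_n}{\delta_n},Z\Big),\quad
\Delta_n'=d_K\Big(\frac{T_n-\theta_n}{\delta_n},Z\Big),\quad
\Delta_n^*=\inf_{v>0,\ y\in\R}d_K(vT_n+y,Z).
\]

\begin{theorem}\label{rates}
Assume (A1)--(A3) and let $\gamma_*=(1+\sqrt5)/2$. Then $\Delta_n\to0$, and the following hold.
\begin{enumerate}
\item[(1)] If $\gamma\le\gamma_*$, then $\liminf_{n\to\infty} n^{(\gamma-1)^2/\gamma}(\Delta_n+\Delta_{2n})>0$.
\item[(2)] If (A4) holds, then
\[
\Delta_n=\begin{cases}
(B\|F'\|_\infty+o(1))\,n^{-(\gamma-1)^2/\gamma},&\gamma<\gamma_*,\\
(\|BF'+\frac V2F''\|_\infty+o(1))\,n^{-(\sqrt5-2)},&\gamma=\gamma_*,\\
(\frac12|V|\,\|F''\|_\infty+o(1))\,n^{-(2-\gamma)/\gamma},&\gamma>\gamma_*.
\end{cases}
\]
\item[(3)] Assume (A4). If $\gamma\le3/2$ and $\omega<1$, or if $\gamma>3/2$ and $V\ne0$, then
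\[
\Delta_n^*\asymp\Delta_n'\asymp n^{-(2-\gamma)/\gamma}+n^{-(\gamma-1)(1-\frac1{2\beta})}.
\]
If $1+\alpha/2\le\gamma\le3/2$, then $\Delta_n'=O(n^{\eta-(\gamma-1)/\gamma})$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
$\Delta_n'$ is the largest coverage error of the one-sided intervals for $\theta_n$ built from $T_n$ and the quantiles of $F$. $\Delta_n$ is the same error after the exact bias $\E T_n-\theta_n$ has been subtracted. Under (A1)--(A4) with $\gamma<\gamma_*$, this correction increases the error by a power of $n$. If $\int u^2K=0$ and $\int u^4|K|<\infty$, then $(\theta_n-\theta)/\delta_n=O(h_n^4/\delta_n)=o(\delta_n+\rho_n)$, so $\theta_n$ may be replaced by $\theta$ in Theorems \ref{edge} and \ref{rates}.
\end{remark}

\begin{remark}
We prove no lower bound for $\Delta_n^*$ in the region $1+\alpha/2\le\gamma\le3/2$, which is empty when $\alpha>1$. Nor do we determine the exact order of $\Delta_n$ when $\gamma>\gamma_*$ and $V=0$.
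\end{remark}

\section{Examples}

Let $\phi_\eps(\lambda)=e^{-|\lambda|^\alpha}$, $a_i=c_0i^{-\beta}$ for $i\ge1$ and $h_n=n^{-1/5}$, and let $K$ be the normal density. With $c_0=1$, this is the model simulated in \cite{LX}. The relative error in the tail of $\eps$ is $O(x^{-\alpha})$, where $\alpha>1/\beta$, and $f$ is unimodal. Hence (A1)--(A4) hold. For two of the parameter choices in \cite{LX}, Theorem \ref{rates} gives the following rates.
\begin{center}
\begin{tabular}{ccc}
\hline
$(\alpha,\beta)$&$\Delta_n$&$\Delta_n'$\\\hline
$(0.5,2.5)$&$\asymp n^{-1/20}$&$O(n^{-1/5+\eta})$\\
$(1.5,0.9)$&$\asymp n^{-49/540}$&$\asymp n^{-7/45}$\\\hline
\end{tabular}
\end{center}

\begin{proposition}\label{Vpos}
In this model, for any $\alpha,\beta$ with $3/2<\gamma<2$, we have $V>0$ for all sufficiently small $c_0$.
\end{proposition}

So for no pair $(\alpha,\beta)$ can the exponent in Theorem \ref{rates}(2) be improved under (A1)--(A4). Its largest value is $\sqrt5-2\approx0.236$.

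\section{Proofs}

We first fix notation and prove five lemmas, in which (A1)--(A3) are assumed. Drop the index from $h_n,\delta_n,\rho_n$ and put $b=n^{1/\gamma}$. Then
\[
\delta=b/n=b^{1-\gamma},\qquad\delta^\gamma=n^{1-\gamma},\qquad\delta\rho=1/b,\qquad\delta^2\rho=1/n .
\]
Define
\[
p=\alpha\vee\gamma,\quad q=\alpha\vee(2\gamma-1),\quad\beta_1=\frac\gamma p=\beta\wedge1,\quad\nu=2\beta_1-1,\quad\omega_0=\frac{p\nu}2=\gamma-\frac p2 .
\]
Then $\gamma-1<\omega_0<\nu\le1$ and $\omega_0\le\omega$.

Fix a small $\eta>0$ and let $\Lambda=n^\eta$. We write $x\preceq y$ or $x=O_*(y)$ if $|x|\le cn^{C\eta}y$, with $C$ independent of $\eta$. Let
\[
\cE=\delta+n^{-c_1}(\rho+\delta^\omega),
\]
where $c_1>0$ is small and depends only on $\alpha,\beta,\kappa$. Since $\nu\in\{1,2\omega/\alpha\}$, $2\omega_0\in\{\gamma,2\omega\}$ and $\delta\wedge\rho\le n^{-1/3}\le\delta\vee\rho$,
\begin{equation}\label{neg}
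\delta^\nu+\delta^{2\omega_0}+h^2+(hb)^{-1}\preceq\cE .
\end{equation}
Put $m(x)=|x|\wedge1$ and $\ell=\ell(x)=|x|^{1/\beta}$, so that $\P(\ell(\eps)>y)\le cy^{-\gamma}$. Let $v_i=1/(i+1)$ for $i\ge0$, and $a_i=v_i=0$ for $i<0$. Unless indicated otherwise, sums run over $1\le t\le n$ and $j\le n$, and a function with index $j$ is evaluated at $\eps_j$.

Let $\cP_jY=\E[Y|\eps_l,l\le j]-\E[Y|\eps_l,l<j]$. Let $\nabla_jY$ be the change in $Y$ when $\eps_j$ is replaced by an independent copy $\eps_j'$. For martingale differences $Y_j$ and $r>1$, Burkholder's inequality \cite{Bu} gives
\begin{equation}\label{burk}
\Big\|\sum Y_j\Big\|_r^{r\wedge2}\le c\sum\|Y_j\|_r^{r\wedge2}.
\end{equation}
Revealing the innovations outside an index set $I$ one at a time, we obtain
\begin{equation}\label{es}
\big\|Y-\E[Y|\eps_l,l\in I]\big\|_r^{r\wedge2}\le c\sum_{l\notin I}\|\nabla_lY\|_r^{r\wedge2}.
\end{equation}

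Suppressing $\lambda$, put $\phi_i=\prod_{k\ne i}\phi_\eps(\lambda a_k)$, $z_i(x)=e^{\iota\lambda a_ix}-\phi_\eps(\lambda a_i)$ and
\[
S=\sum_te^{\iota\lambda X_t},\quad U=S-n\phi,\quad A_j(x)=\sum_t\phi_{t-j}z_{t-j}(x),\quad R=U-\sum_jA_j .
\]
Finally, let
\[
[g_1,g_2]=\frac1{2\pi}\int_{-\Lambda}^\Lambda g_1\overline{g_2}\,\widehat K(\lambda h)\,d\lambda,\qquad
W=\frac{[S,S]}n-n[\phi,\phi]=2[U,\phi]+\frac{[U,U]}n .
\]
All functions inside brackets satisfy $g(-\lambda)=\overline{g(\lambda)}$, so the bracket is real and symmetric. Moment bounds that are uniform in $|\lambda|\le\Lambda$ pass to brackets by Minkowski's inequality.

\begin{lemma}\label{mom}
Let $|\lambda|\le\Lambda$.
\begin{enumerate}
\item[(i)] $\|U\|_r^r+\sum_j\|A_j\|_r^r\preceq n^r\delta^\gamma$ for $r\in\{p,2\}$.
\item[(ii)] If $\gamma\le3/2$, then $\|R\|_r^r\preceq n^r\delta^{2\gamma}$ for $r\in\{q,2\}$. If $\gamma>3/2$, then $\|R\|_q\preceq n^{1/2}$.
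\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_{t,j}=\sum_{k>t-j}a_k\eps_{t-k}$. Then
\begin{equation}\label{proj}
\cP_je^{\iota\lambda X_t}=\Big(\prod_{k<t-j}\phi_\eps(\lambda a_k)\Big)z_{t-j}(\eps_j)e^{\iota\lambda Y_{t,j}} .
\end{equation}
Hence $\cP_jR=\sum_tR_{t,j}$, where $R_{t,j}$ is \eqref{proj} with its last factor centered. For $t\ge j$, (A2) gives $|1-\E e^{\iota uY_{t,j}}|\le c|u|^\alpha v_{t-j}^{\gamma-1}$. By the truncation inequality, $\P(|Y_{t,j}|>y)\le cv_{t-j}^{\gamma-1}y^{-\alpha}$. Integrating tails gives, for $r\ge1\vee\alpha$,
\begin{equation}\label{zr}
\|z_i(\eps)\|_r\le c(1+|\lambda|)v_i^{\gamma/r},\qquad\|R_{t,j}\|_r\le c(1+|\lambda|)^2v_{t-j}^{(2\gamma-1)/r}.
\end{equation}
When $r=\alpha$ there are additional logarithms of the lag, which $\preceq$ absorbs in all sums below.

Splitting the sum at $j=-n$ shows that $\sum_j(\sum_tv_{t-j}^{g/r})^r\preceq n^{r+1-g}$ for $1<g\le r$, and that $\sum_j(\sum_tv_{t-j})^2\preceq n$. Now apply \eqref{burk}, taking $g=\gamma$ and $g=2\gamma-1$.
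\end{proof}

\begin{lemma}\label{high}
For every integer $k\ge1$, $\|n(T_n-\theta_n)-W\|_k\le c/h$.
\end{lemma}

\begin{proof}
Fourier inversion gives
\[
(n-1)T_n=\frac1{2\pi n}\int|S|^2\widehat K(\lambda h)\,d\lambda-\frac{K(0)}h .
\]
Also $|T_n|\le c/h$ and $n|\theta_n-[\phi,\phi]|\le c$. As $\widehat K\in L^1$, it suffices to show that $\E|S|^{2k}\le cn^k$ for $|\lambda|>\Lambda$.

Expand $|S|^{2k}$ as a sum over $(t_1,\dots,t_{2k})$. Fix $M\ge2k/(d_0\eta)$ indices $i$ with $a_i\ne0$. There is a constant $M'$ with the following property. If some $t_r$ is at distance more than $M'$ from all the others, then for each chosen $i$ the coefficient of $\eps_{t_r-i}$ in $\sum_l\pm X_{t_l}$ has modulus at least $|a_i|/2$. By (A1), such a tuple contributes at most $c\Lambda^{-Md_0}\le cn^{-2k}$. There are $O(n^k)$ other tuples.
\end{proof}

We now isolate the effect of a single innovation. Let $w_n(y)=[(1-\cos\lambda y)\phi,\phi]$ and
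\[
g_{i,n}(x)=2[\phi_i(e^{\iota\lambda a_ix}-1),\phi]=-2w_n(a_ix)+k_{i,n}(x),\qquad\psi_n=\sum_{i\ge0}\big(g_{i,n}-\E g_{i,n}(\eps)\big).
\]
Define $g_i,k_i,\psi$ in the same way, with the bracket replaced by $\frac1{2\pi}\int_\R g_1\overline{g_2}\,d\lambda$ and $w_n$ by $w$. These do not depend on $n$. Since $|\phi_i-\phi|\le c|\lambda|^\alpha v_i^\gamma$ and $|\widehat K(\lambda h)-1|\le c\lambda^2h^2$,
\[
|w(y)|+\frac{|w_n(y)-w(y)|}{h^2}\le cm(y)^2,\qquad|k_i(x)|+\frac{|k_{i,n}(x)-k_i(x)|}{h^2}\le cv_i^\gamma m(a_ix).
\]
As $2\beta>1$, we have, for $d\ge1$,
\begin{equation}\label{tail}
\sum_{i\ge0}m(a_ix)^2\le c\ell,\qquad\sum_{i\ge d}m(a_ix)^2\le c\ell\,m(\ell/d)^{2\beta-1}.
\end{equation}
Hence $|\psi|+h^{-2}|\psi_n-\psi|\le c(1+\ell)$. By dominated convergence, $\psi(x)\sim-c_f\ell(x)$ as $|x|\to\infty$.

Let $G_j(x)=\sum_t(e^{\iota\lambda a_{t-j}x}-1)$ and $\xi_j=1_{\{j\ge1\}}\psi+\zeta_j$, where
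\[
\zeta_j(x)=\frac{[\phi G_j,\phi G_j]}n+\begin{cases}2\sum_{i>n-j}w_n(a_ix),&1\le j\le n,\\-2\sum_tw_n(a_{t-j}x),&j\le0.\end{cases}
\]
Put $d=n-j+1$ for $j\ge1$ and $d=1-j$ for $j\le0$. We have $|G_j|^2/n\le c(1+\lambda^2)\sum_tm(a_{t-j}x)^2$. For $j\ge1$ we also have $|G_j|\preceq d\,m(\ell/d)^{\beta_1}$. Together with \eqref{tail}, these give
\begin{equation}\label{zeta}
|\zeta_j|\le c\ell,\qquad|\zeta_j|\preceq\ell^{1+\nu}d^{-\nu},\qquad
|\zeta_j|\le c\sum_tm(a_{t-j}x)^2\le cx^2\frac{d\wedge n}{d^{2\beta}}\ \text{ if }j\le0 .
\end{equation}
Since $\gamma/(1+\nu)=p/2<1$, it follows that
\begin{equation}\label{zm}
\E m(\zeta_j/b)\preceq(bd^\nu)^{-p/2},\qquad
\P(|\zeta_j|>by)\le c\Big(\frac{d\wedge n}{by}\Big)^{\alpha/2}d^{-\gamma}\ \text{ if }j\le0,\ y>0 .
\end{equation}
Sum the first bound over $|j|\le n$, and use the second for $j<-n$. Using also $|\xi_j|\le c(1+\ell)$, we get
\begin{equation}\label{sums}
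\sum_j\E m(\zeta_j/b)\preceq\delta^{\omega_0},\qquad\sup_j\E m(\xi_j/b)^\gamma\preceq\frac1n,\qquad\sum_j\E m(\xi_j/b)^\gamma\preceq1 .
\end{equation}

\begin{lemma}\label{dec}
Let $\Xi=\sum_j\xi_j$, $M_1=2[R,\phi]$ and $M_2=\frac1n\sum_{j\ne l}[A_j,A_l]$. Then
\[
\E|W-\Xi-M_1-M_2|\preceq b\,\cE .
\]
\end{lemma}

\begin{proof}
We have $2[A_j,\phi]=\sum_t(g_{t-j,n}-\E g_{t-j,n})$, and these centerings add up over $j$ to $n\sum_i\E g_{i,n}$. So the difference equals $N_1+N_2+N_3+N_4$, where
\begin{align*}
N_1&=\frac{2[U,R]-[R,R]}n,&N_2&=\frac1n\sum_j\big([A_j,A_j]-[\phi G_j,\phi G_j]\big),\\
N_3&=\sum_{j=1}^n(\psi_n-\psi)(\eps_j),&N_4&=\sum_{j\le0}\sum_tk_{t-j,n}(\eps_j)-\sum_{j=1}^n\sum_{i>n-j}k_{i,n}(\eps_j).
\end{align*}
If $\gamma\le3/2$, the conjugate exponent $q'$ is at least $2$. As $|U|\le2n$, Lemma \ref{mom} gives $\|U/n\|_{q'}\preceq\delta^{\gamma/q'}$. By H\"older's inequality,
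\[
\E|N_1|/b\preceq\delta^{\gamma-1+\gamma/q}+\delta^{2\gamma-1}.
\]
The first exponent is $1+2(\gamma-1)^2/(2\gamma-1)$ if $q=2\gamma-1$, and is $\gamma-1+\beta>\omega$ if $q=\alpha$. If $\gamma>3/2$, then $\delta/\rho$ is a negative power of $n$, and the Cauchy--Schwarz inequality gives $\E|N_1|/b\preceq(\delta^\gamma\rho)^{1/2}+1/b$. In both cases $\E|N_1|\preceq b\,\cE$.

Next, $|A_j-\phi G_j|\preceq\sum_tv_{t-j}^\gamma$. This sum is bounded, and its sum over $j$ is $O(n)$. Also $\E|G_j|\preceq n^{1-\beta_1}$. Hence $\E|N_2|\preceq n^{1-\beta_1}$. Likewise,
\[
\E|N_4|\le c\sum_i(i\wedge n)v_i^\gamma\,\E m(a_i\eps)\preceq n^{1-\beta_1}.
\]
Since $1/n\le\delta^2$, we have $n^{1-\beta_1}\le b\delta^\nu$. Finally, \eqref{burk} with $r=\gamma-\eta$ gives $\E|N_3|\preceq bh^2$. Now use \eqref{neg}.
\end{proof}

The next two proofs use the following quantity. For fixed $x,x'$, let
\[
\Upsilon_j(x,x')=\sum_t\big(e^{\iota\lambda a_{t-j}x'}-e^{\iota\lambda a_{t-j}x}\big)\big(e^{\iota\lambda(X_t-a_{t-j}\eps_j)}-\phi_{t-j}\big).
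\]
It is centered and does not involve $\eps_j$, and $\nabla_jR=\Upsilon_j(\eps_j,\eps_j')$. For $l\ne j$,
\begin{equation}\label{ups}
|\nabla_l\Upsilon_j(x,x')|\le\sum_t|z_{t-j}(x')-z_{t-j}(x)|\,|z_{t-l}(\eps_l')-z_{t-l}(\eps_l)| .
\end{equation}

\begin{lemma}\label{small}
Let $s=u/b$, $\chi(s)=\E e^{\iota s\psi(\eps)}$ and $\pi_n(u)=\sum_j\E[e^{\iota s\xi_j}-e^{\iota s(\xi_j-\zeta_j)}]$. For $|u|\le\Lambda$, we have $\pi_n(u)\preceq\delta^{\omega_0}$ and
\[
\E e^{\iota sW}=\chi(s)^n\big(1-\tfrac12\tau_n^2\rho u^2+\pi_n(u)\big)+O_*(\cE).
\]
Here $\tau_n=\tau=0$ if $\gamma\le3/2$. If $\gamma>3/2$, then
\begin{equation}\label{tau}
\tau_n^2=\frac{\E M_1^2}n\longrightarrow\tau^2=4\Big\|\sum_{i\ge0}\big(\cP_0f(X_i)-\E[f(X_i)-\theta\,|\,\eps_0]\big)\Big\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
{\bf Step 1.} We expand in $M_1$ and $M_2$. Applying \eqref{burk} twice to $M_2=\frac2n\sum_j[A_j,\sum_{l<j}A_l]$ gives $\E|sM_2|^p\preceq\delta^{2\gamma-p}=\delta^{2\omega_0}$.

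If $\gamma\le3/2$, then $\E|sM_1|^q\preceq\delta^{2\gamma-q}$, which is $\delta$ or $\delta^{2\omega}$. In this case we use
\[
|e^{\iota(x+y)}-1-\iota(x+y)|\le c(|x|^q+|y|^p).
\]
If $\gamma>3/2$, then $2<q<3$, $\E|sM_1|^q\preceq\rho^{q/2}$ and $2\omega_0>1$. In this case we use
\[
|e^{\iota(x+y)}-1-\iota(x+y)+x^2/2|\le c(|x|^q+|y|^p+|x||y|^{p/2}),
\]
whose last term contributes $O_*((\rho\delta)^{1/2})$. With Lemma \ref{dec} we obtain
\[
\E e^{\iota sW}=\E\big[e^{\iota s\Xi}\big(1+\iota s(M_1+M_2)-\tfrac12s^2M_1^21_{\{\gamma>3/2\}}\big)\big]+O_*(\cE).
\]

{\bf Step 2.} We bound the linear terms. Let $\chi_j=\E e^{\iota s\xi_j}$. By \eqref{sums}, $|\chi_j|\ge1/2$ for large $n$. Put $e_{t,j}=\E[z_{t-j}(\eps_j)(e^{\iota s\xi_j}-1)]/\chi_j$. By \eqref{zr} and \eqref{sums},
\[
\sum_j|e_{t,j}|\preceq\sum_j\|z_{t-j}\|_p\|m(\xi_j/b)\|_{p'}\preceq n^{1-\beta_1}n^{-1/p'}+n^{(1-\gamma)/p}=2\delta^{\beta_1},
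\]
where H\"older's inequality for sums was used on $j<-n$. Independence gives
\[
\E[Re^{\iota s\Xi}]=\E e^{\iota s\Xi}\sum_t\Big(\prod_j\big(\phi_\eps(\lambda a_{t-j})+e_{t,j}\big)-\phi-\sum_j\phi_{t-j}e_{t,j}\Big)\preceq n\delta^{2\beta_1},
\]
because the terms of degree $0$ and $1$ in the $e_{t,j}$ cancel.

For $j\ne l$, the expectation $\E[A_j(\lambda)A_l(-\lambda)e^{\iota s\Xi}]$ factorizes. Its modulus is at most $\sum_t|e_{t,j}(\lambda)|\sum_t|e_{t,l}(-\lambda)|$. Hence
\[
s\,\E[(M_1+M_2)e^{\iota s\Xi}]\preceq n\delta^{2\beta_1}/b=\delta^\nu .
\]

{\bf Step 3.} We treat the quadratic term when $\gamma>3/2$. By \eqref{zr}, $\|[R_{t,j},\phi]\|_2\le cv_{t-j}^{\gamma-1/2}$, which is summable in $t-j$. Orthogonality, stationarity and dominated convergence give \eqref{tau}.

Choose $r\in(2,4\gamma/3)$ with $r'\ge\gamma$. Apply \eqref{es} with $\eps_j,\eps_j'$ retained, then \eqref{ups}, and then Young's inequality $\ell^{4/3}*\ell^{4/3}\subset\ell^2$. This gives
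\[
\|\nabla_jR\|_r^2\preceq\sum_l\Big(\sum_tv_{t-j}^{\gamma/r}v_{t-l}^{\gamma/r}\Big)^2\le c\Big(\sum_tv_{t-j}^{4\gamma/(3r)}\Big)^{3/2}.
\]
Thus $\sum_j\|\nabla_jM_1\|_r^r\preceq n$. By \eqref{sums}, $\sum_j\|\nabla_je^{\iota s\Xi}\|_{r'}^{r'}\preceq1$. For $Y=(M_1^2/n)\wedge T^2$, orthogonality of the $\cP_j$ and H\"older's inequality give
\[
|\mathrm{Cov}(Y,e^{\iota s\Xi})|\le\sum_j\|\nabla_jY\|_r\|\nabla_je^{\iota s\Xi}\|_{r'}\preceq Tn^{1/r-1/2}.
\]
Moreover, $\E(M_1^2/n-Y)\preceq T^{2-q}$. Taking $T^2=n^{1/2-1/r}$ yields
\[
s^2\E[M_1^2e^{\iota s\Xi}]=\tau_n^2\rho u^2\,\E e^{\iota s\Xi}+O_*(\cE).
\]

{\bf Step 4.} Let $\chi_j^0=\chi(s)$ for $j\ge1$ and $\chi_j^0=1$ otherwise. By \eqref{sums}, $\sum_j|\chi_j-\chi_j^0|\preceq\delta^{\omega_0}$. As $\psi$ is centered, $|1-\chi(s)|\le c|s|^\gamma\preceq1/n$. Therefore
\[
\E e^{\iota s\Xi}=\chi(s)^n\prod_j\Big(1+\frac{\chi_j-\chi_j^0}{\chi_j^0}\Big)=\chi(s)^n(1+\pi_n(u))+O_*(\delta^{2\omega_0}+1/n).
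\]
The four steps and \eqref{neg} prove the lemma.
\end{proof}

\begin{lemma}\label{large}
If $\Lambda\le|u|\le\delta^{-\nu}$, then $|\E e^{\iota uW/b}|\preceq\delta^\nu$.
\end{lemma}

\begin{proof}
Let $L=b/|u|$ and $L_1=L^{\beta_1}n^{1-\beta_1}$. Then $1/\rho\le n\delta^{2\beta_1}\le L\le b/\Lambda$, and hence
\begin{equation}\label{L1}
L_1^2/n\le L\delta^\nu,\qquad L_1^p\delta^\gamma\le L^p\delta^{\gamma\nu}.
\end{equation}

{\bf Step 1.} We resample a few well separated large innovations. Let $k=\lceil\log^2n\rceil$. Take consecutive blocks $J_1,\dots,J_k\subset[1,n/2]$ of $\lfloor n/(2k)\rfloor$ integers, and let $I_r$ consist of the $\lceil L^\gamma\rceil$ middle integers of $J_r$. For large $n$, $I_r$ is at distance at least $n/(5k)$ from the complement of $J_r$.

Let $\mathcal A=\{x:L<c_f\ell(x)\le4L\}$, so that $\P(\eps\in\mathcal A)\asymp L^{-\gamma}$. Let $j_r$ be the first $j\in I_r$ with $\eps_j\in\mathcal A$. If there is none, the quantities $c_{r,t}$ and $\Theta_r$ below, and the parts of $\Theta_r$, are set to zero. Let $x_1',\dots,x_k'$ be independent of each other and of the innovations, each with the law of $\eps$ given $\eps\in\mathcal A$. For $I\subset\{1,\dots,k\}$, let $W^I$ be obtained from $W$ by replacing $\eps_{j_r}$ with $x_r'$ for all $r\in I$. Each $W^I$ has the law of $W$.

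The replacement multiplies $e^{\iota\lambda X_t}$ by $\prod_{r\in I}(1+c_{r,t})$, where
\[
c_{r,t}=e^{\iota\lambda a_{t-j_r}(x_r'-\eps_{j_r})}-1\preceq m(Lv_{t-j_r})^{\beta_1}.
\]
Since $|1+c_{r,t}|=1$, this product differs from $1+\sum_{r\in I}c_{r,t}$ by at most $\sum_{r<r'}|c_{r,t}c_{r',t}|$. We have $\sum_t|c_{r,t}|\preceq L_1$, and the separation gives $\sum_t|c_{r,t}c_{r',t}|\preceq L_1^2/n$. Using $|S|\le n$ and \eqref{L1}, we obtain the deterministic estimate
\[
W^I=W+\sum_{r\in I}\Theta_r+O_*(L\delta^\nu),\qquad\Theta_r=\frac2n\Big[\sum_te^{\iota\lambda X_t}c_{r,t},S\Big].
\]
Averaging over the $2^k$ sets $I$ gives
\begin{equation}\label{cos}
|\E e^{\iota uW/b}|\le\E\prod_{r=1}^k\Big|\cos\frac{\Theta_r}{2L}\Big|+O_*(\delta^\nu).
\end{equation}

{\bf Step 2.} We show that the $\Theta_r$ are nearly independent. With $j=j_r$, $x=\eps_j$ and $x'=x_r'$,
\begin{equation}\label{theta}
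\Theta_r=2[A_j(x')-A_j(x),\phi]+2[\Upsilon_j(x,x'),\phi]+\frac2n\Big[\sum_te^{\iota\lambda X_t}c_{r,t},U\Big].
\end{equation}
By \eqref{tail} and $\psi\sim-c_f\ell$, the first term is $c_f(\ell(x)-\ell(x'))+o(L)$, uniformly. By Lemma \ref{mom}, the $p$th moment of the third term is $O_*(L_1^p\delta^\gamma)$.

For fixed $j\in I_r$ and $x,x'\in\mathcal A$, \eqref{ups} and \eqref{zr} give, up to the logarithms mentioned after \eqref{zr},
\[
\|\nabla_l\Upsilon_j\|_p\preceq\sum_tm(Lv_{t-j})^{\beta_1}v_{t-l}^{\beta_1}\preceq
\begin{cases}L^{\beta_1}(L\vee|l-j|)^{-\nu},&l\ge-n,\\L_1|l|^{-\beta_1},&l<-n.\end{cases}
\]
Let $\Upsilon_j^*=\E[\Upsilon_j|\eps_l,l\in J_r]$. By \eqref{es},
\[
\|\Upsilon_j-\Upsilon_j^*\|_p^p\preceq L_1^p\delta^\gamma,\qquad\|\Upsilon_j^*\|_p^p\le\|\Upsilon_j\|_p^p\preceq L^{p+1-\gamma}+L_1^p\delta^\gamma .
\]
The final bounds remain true at the random arguments $(j_r,\eps_{j_r},x_r')$. Indeed, $1_{\{j_r=j\}}\le1_{\{\eps_j\in\mathcal A\}}$, neither function involves $\eps_j$, and $\sum_{j\in I_r}\P(\eps_j\in\mathcal A)\le c$.

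Let $\Theta_r^*$ be the sum of the first two terms of \eqref{theta}, with $\Upsilon_j^*$ in place of $\Upsilon_j$. The $\Theta_r^*$ are independent, and \eqref{L1} gives
\[
\P(|\Theta_r-\Theta_r^*|>L/4)\preceq\delta^{\gamma\nu}.
\]
With probability bounded below, $j_r$ exists, $c_f\ell(\eps_{j_r})\le2L$ and $c_f\ell(x_r')>3L$. For small $\eta$, the second term of $\Theta_r^*$ is $o(L)$ in probability. Hence $\P(3/4\le|\Theta_r^*|/L\le13/4)\ge c$. Since $|\cos y|\le\cos(1/4)$ on $[1/4,7/4]$, the expectation in \eqref{cos} is at most $e^{-ck}+O_*(\delta^{\gamma\nu})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
(1) Let $C_k(\lambda)=\E e^{\iota\lambda(X_k-X_0)}-|\phi(\lambda)|^2$. Then
\[
\E T_n-\theta_n=\frac1{\pi n(n-1)}\sum_{k=1}^{n-1}(n-k)\int\widehat K(\lambda h)\,\mathrm{Re}\,C_k(\lambda)\,d\lambda .
\]
Each $C_k$ is integrable by (A1), because $X_k-X_0$ has infinitely many nonzero coefficients. As in Lemma 4.2 of \cite{LX}, formula \eqref{proj} gives $C_k=\sum_{i\ge0}P_{i,k}Q_{i,k}$, where
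\begin{align*}
P_{i,k}&=\prod_{l<i+k}\phi_\eps(\lambda a_l)\prod_{l<i}\phi_\eps(-\lambda a_l)\prod_{l>i}\phi_\eps(\lambda(a_{l+k}-a_l)),\\
Q_{i,k}&=\phi_\eps(\lambda(a_{i+k}-a_i))-\phi_\eps(\lambda a_{i+k})\phi_\eps(-\lambda a_i).
\end{align*}
For large $k$, $|P_{i,k}|\le c(1+|\lambda|)^{-4}$. The Cauchy--Schwarz inequality gives $|Q_{i,k}|\le c|\lambda|^\alpha(v_iv_{i+k})^{\gamma/2}$.

By (A2), $1-\mathrm{Re}\,\phi_\eps(u)\sim c_\alpha|u|^\alpha$ as $u\to0$. So for $i=\lfloor kz\rfloor$ with $z>0$, we have $P_{i,k}\to|\phi|^2$ and $k^\gamma\mathrm{Re}\,Q_{i,k}\to c_\alpha c_0^\alpha|\lambda|^\alpha J(z)$. The function $|\lambda|^\alpha(1+|\lambda|)^{-4}(z+z^2)^{-\gamma/2}$ is integrable. Therefore
\[
k^{\gamma-1}\mathrm{Re}\,C_k\to c_\alpha c_0^\alpha|\lambda|^\alpha|\phi|^2\int_0^\infty J(z)\,dz\quad\text{in }L^1(\R).
\]
The claim follows from $\sum_{k<n}(n-k)k^{1-\gamma}\sim n^{3-\gamma}/((2-\gamma)(3-\gamma))$.

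(2) Here $|P_{i,k}|\le e^{-|\lambda|^\alpha}$ for all $k\ge1$, and the bound on $Q_{i,k}$ is uniform over $\mathcal C$. As $T_n$ is shift invariant, its maximal bias is $O(n^{1-\gamma}+h^2)$.

For the lower bound, choose an integer $M$ with $(1+2/M)^\beta\le1+e_0$, and let $N=Mn$. For $k\in\{n,2n\}$, define $a^{(k)}\in\mathcal C$ by
\[
a_i^{(k)}=\begin{cases}i^{-\beta},&1\le i<N,\\N^{-\beta},&N\le i<N+k,\\(i-k+n)^{-\beta},&i\ge N+k.\end{cases}
\]
The sample is $\sum_j\eps_j(a_{1-j},\dots,a_{n-j})$. The windows of length $n$ in $a^{(2n)}$ are those of $a^{(n)}$, together with $n$ more copies of $N^{-\beta}(1,\dots,1)$. So the sample under $a^{(2n)}$ has the law of the sample under $a^{(n)}$ plus an independent common shift.

Suppose that $\widehat\theta$ has maximal bias $\mathsf b$. Conditioning on the shift gives $|\E_{a^{(2n)}}\widehat\theta-\theta(a^{(n)})|\le\mathsf b$. Thus $2\mathsf b\ge\theta(a^{(n)})-\theta(a^{(2n)})$. Now $\theta(a)$ is a constant multiple of $(\sum|a_i|^\alpha)^{-1/\alpha}$. The two sums are bounded and differ by $nN^{-\gamma}$, so $\mathsf b\ge cn^{1-\gamma}$.
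\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}]
{\bf Step 1.} We expand $\chi$. By (A4), $\|w'\|_{L^1}\le\|f'\|_{L^1}<\infty$, and $a_i=c_0(i+O(1))^{-\beta}$ for large $i$. Comparing a Riemann sum with its integral gives
\[
\Big|2\sum_{i\ge0}w(a_ix)-c_f\ell(x)\Big|\le c(\|w\|_\infty+\|w'\|_{L^1}).
\]
So $\psi(\eps)=-Q-Q_1$, where $Q=c_f\ell(\eps)$ and $Q_1$ is bounded.

Let $r(y)=\P(Q>y)-c_*c_f^\gamma y^{-\gamma}$. By (A4), $|r(y)|\le c(y^{-\gamma}\wedge y^{-\gamma-1})$. Hence
\begin{align*}
\E[e^{-\iota sQ}-1+\iota sQ]&=-\iota s\int_0^\infty(e^{-\iota sy}-1)\P(Q>y)\,dy\\
&=\Phi(s)-s^2\int_0^\infty yr(y)\,dy+O(|s|^{\gamma+1}),\\
\E[e^{-\iota sQ}(e^{-\iota sQ_1}-1)]&=-\iota s\E Q_1-s^2\E[QQ_1]-\tfrac12s^2\E Q_1^2+O(|s|^{\gamma+1}).
\end{align*}
Since $\E Q+\E Q_1=0$, we get $\log\chi(s)=\Phi(s)-V_0s^2/2+O(|s|^{\gamma+1})$, where
\begin{equation}\label{V0}
V_0=2\int_0^\infty yr(y)\,dy+2\E[QQ_1]+\E Q_1^2 .
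\end{equation}
This is a pseudomoment of the kind used in \cite{CW}. For $|u|\le\Lambda$, it follows that
\[
\chi(u/b)^n=e^{\Phi(u)}(1-V_0\rho u^2/2)+O_*(\rho^2+1/b).
\]

{\bf Step 2.} We pass to distribution functions. Let
\[
F_n=F+\tfrac12(V_0+\tau_n^2)\rho F''+\sum_j\Pi_j,\qquad\Pi_j(x)=\E\big[F(x-\xi_j/b)-F(x-(\xi_j-\zeta_j)/b)\big].
\]
By \eqref{sums}, $F_n$ has bounded variation, a uniformly bounded derivative, and limits $0$ and $1$ at $\mp\infty$. Its Fourier--Stieltjes transform is
\[
\varphi_n(u)=e^{\Phi(u)}\big(1-\tfrac12(V_0+\tau_n^2)\rho u^2+\pi_n(u)\big).
\]
Esseen's inequality \cite[Chapter V]{P} gives
\[
\sup_x|\P(W\le bx)-F_n(x)|\le c\int_{|u|\le\delta^{-\nu}}\frac{|\E e^{\iota uW/b}-\varphi_n(u)|}{|u|}\,du+c\delta^\nu .
\]
For $|u|\le n^{-3}$ the integrand is $O(n^2)$, since $|W|\le cn\Lambda$ and $\sum_j\E|\zeta_j|\le cn$. For $n^{-3}\le|u|\le\Lambda$, use Lemma \ref{small} and Step 1. For $|u|\ge\Lambda$, use Lemma \ref{large} and $|e^{\Phi(u)}|=e^{-c|u|^\gamma}$. So the right side is $O_*(\cE)$.

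By Lemma \ref{high}, $\P(|n(T_n-\theta_n)-W|>\Lambda/h)=O(1/n)$. With \eqref{neg}, this gives
\[
\sup_x|\P(T_n-\theta_n\le\delta x)-F_n(x)|\preceq\cE .
\]

{\bf Step 3.} We show that $\sum_{j=1}^n\|\Pi_j\|_\infty\preceq\delta^\nu$. Since $F$ is Lipschitz, \eqref{zeta} shows that the event $\{\ell\le b\}$ contributes $O_*(b^{\nu-\gamma}d^{-\nu})$ to $\Pi_j$. Writing $F$ as the integral of its density, we see that $\{\ell>b\}$ contributes at most
\[
\sup_y\P(\ell>b,\ |\psi-y|\le|\zeta_j|).
\]
Recall that $\psi=-c_f\ell+O(1)$. On $\{M<\ell\le2M\}$, this event confines $\ell$ to an interval of length $O_*(1+M^{1+\nu}d^{-\nu})$. By (A4), that has probability $O_*(M^{-\gamma-1}+M^{\nu-\gamma}d^{-\nu})$. Summing over $M=b,2b,4b,\dots$ and then over $d\le n$ gives $O_*(1/b+\delta^\nu)=O_*(\delta^\nu)$.

{\bf Step 4.} We treat the indices $j\le0$. Note that $\|\Pi_j\|_\infty\le c\,\E m(\zeta_j/b)$. If $\omega\ge1$, use the first bound in \eqref{zm} for $d\le b$ and the second for $d>b$. This gives $\sum_{j\le0}\|\Pi_j\|_\infty\preceq b^{1-\gamma}=\delta$.

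Now let $\omega<1$ and $\mu_n=\delta^{-\omega}\sum_{j\le0}\P(-\zeta_j/b\in\cdot\,)$. By \eqref{zm}, $\mu_n(\{|x|>y\})\le cy^{-\alpha/2}$ for all $y>0$. Expanding $|G_j+n|^2$ shows that
\[
-\zeta_j(x)=\frac1n\sum_{t,t'}w_n\big((a_{t-j}-a_{t'-j})x\big).
\]
Take $j=-\lfloor nz\rfloor$ with $z>0$. As $y\to0$ and $n\to\infty$, $w_n(y)\sim\frac12\|f'\|_{L^2}^2y^2$. So, uniformly for $|x|\le n^\beta\delta^{1/4}$,
\[
-\zeta_j(x)=(1+o(1))\,c_0^2\|f'\|_{L^2}^2\,\sigma(z)^2\,n^{1-2\beta}x^2 .
\]
The other values of $x$ have probability $O(n^{-\gamma}\delta^{-\alpha/4})=o(\delta^\omega/n)$. Thus, for $y>0$,
\[
n\delta^{-\omega}\P(-\zeta_j>by)\to c_*c_0^\alpha\|f'\|_{L^2}^\alpha\sigma(z)^\alpha y^{-\alpha/2},\qquad n\delta^{-\omega}\P(\zeta_j>by)\to0 .
\]
By \eqref{zm}, both expressions are dominated by a multiple of the integrable function $(z\wedge1)^{\alpha/2}z^{-\gamma}$. Hence $\mu_n((y,\infty))\to Dy^{-\alpha/2}$ and $\mu_n((-\infty,-y))\to0$.

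The functions $y\mapsto F(x+y)-F(x)$ are uniformly Lipschitz and bounded by $cm(y)$, and $\alpha/2<1$. Therefore, uniformly in $x$,
\[
\delta^{-\omega}\sum_{j\le0}\Pi_j(x)=\int(F(x+y)-F(x))\,\mu_n(dy)\to DH(x).
\]
Finally, $\rho\le\delta$ when $\gamma\le3/2$, and $\eta$ may be taken arbitrarily small. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Let $m_n=(\E T_n-\theta_n)/\delta_n$, so that $m_n\sim B\delta^{\gamma-1}$. The variable $\psi(\eps)$ is centered and bounded above, and $\P(\psi(\eps)<-y)\sim c_*c_f^\gamma y^{-\gamma}$. Hence $\chi(u/b)^n\to e^{\Phi(u)}$, and Lemmas \ref{high} and \ref{small} give $\Delta_n\to0$. Note that $\rho\le\delta^{\gamma-1}$ if and only if $(\gamma-1)^2\le2-\gamma$, that is, $\gamma\le\gamma_*$.

(1) Let $Y_n=n(T_n-\theta_n)$, and let $Y_n'$ be an independent copy. Since $\omega_0>\gamma-1$, the same two lemmas give
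\[
\E e^{\iota sY_k}=\chi(s)^k(1-k\tau^2s^2/2)+o(m_n),\qquad k\in\{n,2n\},
\]
uniformly for $|s|\le1/b$. So the characteristic functions of $Y_{2n}/b$ and $(Y_n+Y_n')/b$ differ by $o(m_n)$ on $[-1,1]$.

Choose a Schwartz function $g$ with $\widehat g$ supported in $[-1,1]$ and $\E g'(2^{1/\gamma}Z)\ne0$. Then $\E g(Y_{2n}/b)-\E g((Y_n+Y_n')/b)=o(m_n)$. By strict stability of $Z$,
\[
d_K\Big(\frac{Y_n+Y_n'}b,\,2^{1/\gamma}Z+2m_n\Big)\le2\Delta_n,\qquad
d_K\Big(\frac{Y_{2n}}b,\,2^{1/\gamma}(Z+m_{2n})\Big)=\Delta_{2n}.
\]
As $2^{1/\gamma}m_{2n}\sim2^{2-\gamma}m_n$, Taylor's formula yields
\[
(2-2^{2-\gamma})\,|\E g'(2^{1/\gamma}Z)|\,m_n\le\|g'\|_{L^1}(2\Delta_n+\Delta_{2n})+o(m_n).
\]

(2) Apply Theorem \ref{edge} at $x+m_n$. Since $\omega\wedge1>\gamma-1$, uniformly in $x$,
\[
\P(T_n-\E T_n\le\delta x)=F(x)+B\delta^{\gamma-1}F'(x)+\tfrac12V\rho F''(x)+o(\delta^{\gamma-1}+\rho).
\]

(3) The upper bounds follow from Theorem \ref{edge}. In the first two cases, $r_n:=|V|\rho+D\delta^\omega\asymp\rho+\delta^\omega$, and the remainder in Theorem \ref{edge} is $o(r_n)$. Suppose that $\Delta_n^*=o(r_n)$ along a subsequence. Then there are $e_n>-1$ and $y_n$ such that, uniformly in $x$,
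\[
F((1+e_n)x+y_n)-F(x)=\tfrac12V\rho F''(x)+D\delta^\omega H(x)+o(r_n).
\]
By convergence of types, $e_n,y_n\to0$. On compact sets, the left side is $y_nF'(x)+e_nxF'(x)+o(|y_n|+|e_n|)$.

For $u>0$, the Fourier--Stieltjes transforms of $F'$, $xF'$, $F''$ and $H$ are nonzero multiples of $u^ke^{\Phi(u)}$, with $k=1,\gamma,2,\alpha/2$ respectively. So these four functions are linearly independent on some compact interval. This forces $r_n=o(r_n)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Vpos}]
Let $c_0\to0$, and let $f_\eps$ be the density of $\eps$. The density $f$ is symmetric stable with scale tending to $1$, and $c_f=O(c_0^{1/\beta})$. The bounds in Step 1 of the proof of Theorem \ref{edge} show that $Q_1$ is bounded uniformly for $c_0\le1$. So the first two terms of \eqref{V0} are $O(c_f^2)$ and $O(c_f)$.

Moreover, $\sum_{i\ge1}g_i(\eps)\to0$ almost surely and in $L^1$, while $g_0(x)\to2(f_\eps(x)-f_\eps(0))$. Hence $Q_1\to-2(f_\eps(\eps)-\E f_\eps(\eps))$ boundedly, and
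\[
V\ge V_0\to4\,\mathrm{Var}\,f_\eps(\eps)>0.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPT} Basse-O'Connor, A., Podolskij, M. and Th\"ale, C. (2020). A Berry--Esse\'en theorem for partial sums of functionals of heavy-tailed moving averages. {\it Electron. J. Probab.} {\bf 25}. arXiv:1904.06065.

\bibitem{BGZ} Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. {\it Ann. Statist.} {\bf 14}, 1463--1484.

\bibitem{Bu} Burkholder, D. L. (1973). Distribution function inequalities for martingales. {\it Ann. Probab.} {\bf 1}, 19--42.

\bibitem{CH} Cheng, T.-L. and Ho, H.-C. (2008). On Berry--Esseen bounds for non-instantaneous filters of linear processes. {\it Bernoulli} {\bf 14}. arXiv:0805.1976.

\bibitem{CW} Christoph, G. and Wolf, W. (1992). {\it Convergence Theorems with a Stable Limit Law}. Akademie Verlag, Berlin.

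\bibitem{GN} Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. {\it Bernoulli} {\bf 14}, 47--61.

\bibitem{HH} Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. {\it Probab. Theory Related Fields} {\bf 87}, 253--274.

\bibitem{Ho} Honda, T. (2009). A limit theorem for sums of bounded functionals of linear processes without finite mean. {\it Probab. Math. Statist.} {\bf 29}, 337--351.

\bibitem{LXX} Liu, H., Xiong, Y. and Xu, F. (2024). Limit theorems for functionals of long memory linear processes with infinite variance. {\it Stochastic Process. Appl.} {\bf 167}. arXiv:2304.02528.

\bibitem{LX} Liu, H. and Xu, F. (2022). Kernel entropy estimation for long memory linear processes with infinite variance. arXiv preprint, October 2022.

\bibitem{P} Petrov, V. V. (1975). {\it Sums of Independent Random Variables}. Springer, Berlin.

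\bibitem{SSX} Sang, H., Sang, Y. and Xu, F. (2018). Kernel entropy estimation for linear processes. {\it J. Time Series Anal.} {\bf 39}, 563--591.

\bibitem{S} Surgailis, D. (2002). Stable limits of empirical processes of moving averages with infinite variance. {\it Stochastic Process. Appl.} {\bf 100}, 255--274.

\end{thebibliography}

\end{document}
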